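\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[T1]{fontenc}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\cN}{{\cal N}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cS}{{\cal S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.94\textwidth}{{\bf #1}\par\smallskip #2}}\end{center}}

\begin{document}
\title{A short proof of mean square convergence for subsampled Inexact Newton methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellavia, Kreji\'c and Krklec Jerinki\'c showed that a line search Newton-CG
method with randomly subsampled Hessians converges in the mean square,
$q$-linearly for a small constant forcing term and $q$-superlinearly for an
adaptive one. We give a short, elementary proof of their theorem. Near the
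minimizer, and for any search direction, the error after Armijo backtracking is
at most a constant times the error of the unit step. Acceptance of the unit step
therefore need not be proved, and the probabilistic part reduces to the variance
of a sample mean. No concentration inequality and no splitting into good and bad
samples are used. The proof also strengthens the theorem: the failure probability
disappears from the rate, the Hessian sample size does not depend on the
dimension, and every Armijo parameter below $1/2$ is allowed.

\medskip\noindent
{\bf Key words:} Newton-CG, Hessian sampling, Armijo rule, mean square convergence
\end{abstract}

\section{Introduction}

We are concerned with the finite sum problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where the $f_i$ are smooth and strongly convex. Its solution is denoted by $x^*$.
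For large $N$, Bellavia, Kreji\'c and Krklec Jerinki\'c \cite{bkk} proposed an
Inexact Newton method called GIN-R. It averages the Hessians over a random sample,
runs the Conjugate Gradient (CG) method up to a relative residual $\eta_k$, and
selects the step length by a nonmonotone Armijo rule. The sample is taken so large
that the Hessian error exceeds a tolerance $\gamma_k$ with probability at most
$\alpha_k$.

Their main result \cite[Theorem 3.2]{bkk} provides positive constants
$V_1,V_2,C_1,C_2$ and $\tau\in(0,1)$ such that, for all large $k$,
\begin{equation}\label{olda}
E(\|x^{k+1}-x^*\|^2)\le\big(V_1\tau^{2k}+V_2\alpha_k\big)\,E(\|x^k-x^*\|^2)
\end{equation}
for an adaptive choice of $\eta_k$, and
\begin{equation}\label{oldb}
E(\|x^{k+1}-x^*\|^2)\le\big((C_1\tau^k+C_2\bar\eta)^2+V_2\alpha_k\big)\,E(\|x^k-x^*\|^2)
\end{equation}
for a small constant $\eta_k=\bar\eta$. The proof in \cite{bkk} starts from global
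R-linear convergence. The matrix Bernstein inequality then shows that the sampled
Hessian is likely to be accurate in norm. On that event the unit step is shown to
be accepted, and it is compared with the quadratically convergent Newton step. A
separate estimate on the complementary event produces the term $V_2\alpha_k$.

We keep the standard global argument, in a shortened form, and replace the rest.
The key is the deterministic inequality
\begin{equation}\label{key}
\|x^{k+1}-x^*\|\le K\,\|x^k+s^k-x^*\|,
\end{equation}
which holds for $x^k$ near $x^*$ however poor the direction $s^k$ is. To bound its
right-hand side one needs the Hessian error only along the vector $x^k-x^*$. This
vector is fixed before the sample is drawn, so a variance computation finishes the
proof. We obtain \eqref{olda} and \eqref{oldb} without the term $V_2\alpha_k$,
under weaker hypotheses. Apart from calculus and elementary probability, we use
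only the minimization property of CG.

Section 2 describes the method and contains all the deterministic estimates. The
main theorem is proved in Section 3. The separate results of \cite{bkk} on
infinite sums are not discussed.

\subsection{Related work}

The idea of measuring the Hessian error along $x^k-x^*$ and bounding it by a
variance is due to Bollapragada, Byrd and Nocedal \cite[Lemmas 2.2 and 2.3]{bbn},
and we also use their decomposition of the error of the unit step. Their local
rates assume unit steps, a starting point near $x^*$ and a bounded moment
condition on the iterates, so they do not cover GIN-R.

It is classical that superlinearly convergent directions eventually pass the
Armijo test with unit step; see Dennis and Mor\'e \cite{dm} and Facchinei
\cite{facchinei}. Inequality \eqref{key} is a quantitative contrapositive of this
principle. Our contribution is to put it in a form that holds for every direction,
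and can thus be integrated over all samples.

Rates in high probability, based on matrix concentration, are given in
\cite{rm,ndm}. The local estimate for line search Newton-CG in
\cite[Lemma 4.6]{bfm} assumes that the unit step is accepted. The recent paper
\cite{dghs} also works with the Hessian error along $x^k-x^*$ and has sample sizes
independent of the dimension. It treats a different method, based on a residual
test, and proves an almost sure transition to unit steps followed by R-superlinear
convergence. We are not aware of an earlier proof of \eqref{olda}--\eqref{oldb}
other than the one in \cite{bkk}.

\section{Inexact subsampled Newton method}

Let $\cN=\{1,\ldots,N\}$, and let $f_\cS$ be the average of the $f_i$ over a
nonempty sample $\cS$ from $\cN$. Iteration $k$ uses a sample $\cN_k$ for the
function and the gradient, and a sample $\cD_k$ of size $D_k$ for the Hessian. We
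write
$$
g^k=\nabla f_{\cN_k}(x^k),\quad H_k=\nabla^2f_{\cD_k}(x^k),\quad
e^k=x^k-x^*,\quad \Delta(x)=f(x)-f(x^*),
$$
and use the 2-norm throughout. The direction $s^k$ is an iterate of CG, started
from zero on the system $H_ks=-g^k$, that meets the Inexact Newton condition
\cite{des}
\begin{equation}\label{inexact}
H_ks^k=-g^k+r^k,\qquad \|r^k\|\le\eta_k\|g^k\|,
\end{equation}
with forcing term $\eta_k\in[0,1)$.

\medskip\noindent
{\bf Assumption A1.} Each $f_i$ is of class $C^2$, and there are
$0<\lambda_1\le\lambda_n$ such that
$\lambda_1I\preceq\nabla^2f_i(x)\preceq\lambda_nI$ for all $i$ and $x$.

\medskip
Put $\kappa=\lambda_n/\lambda_1$. Under A1 every $\nabla f_\cS$ is
$\lambda_n$-Lipschitz, and Taylor's formula gives
\begin{equation}\label{taylor}
\frac{\lambda_1}2\|s\|^2\le f_\cS(x+s)-f_\cS(x)-\nabla f_\cS(x)^Ts
\le\frac{\lambda_n}2\|s\|^2 .
\end{equation}
Applying \eqref{taylor} to $f$, first at $x^*$ and then at $x$ with the lower
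bound minimized over $s$, we get
\begin{equation}\label{growth}
\frac{\lambda_1}2\|x-x^*\|^2\le\Delta(x)\le\frac{\lambda_n}2\|x-x^*\|^2,
\qquad 2\lambda_1\Delta(x)\le\|\nabla f(x)\|^2 .
\end{equation}

We recall the basic property of CG \cite[Section 5.1]{nw}. If $H$ is symmetric
positive definite, the $j$-th iterate for $Hs=-g$, started from zero, minimizes
$q(u)=g^Tu+\frac12u^THu$ over ${\rm span}\{g,Hg,\ldots,H^{j-1}g\}$.

\begin{lem}\label{cg}
Under A1,
$$
-(g^k)^Ts^k=(s^k)^TH_ks^k\ge
\max\Big\{\lambda_1\|s^k\|^2,\ \frac{\|g^k\|^2}{\lambda_n}\Big\},
\qquad \|s^k\|\le\frac{\|g^k\|}{\lambda_1}.
$$
\end{lem}

{\em Proof.} Drop the index $k$. If $g=0$ then $s=0$. Otherwise CG makes at least
one iteration, since $\eta<1$, so $s$ minimizes $q$ over a subspace containing
$g$. Stationarity of $t\mapsto q(ts)$ at $t=1$ gives
$-g^Ts=s^THs\ge\lambda_1\|s\|^2$, and hence $\|s\|\le\|g\|/\lambda_1$. Also
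$g^Ts=2q(s)\le2q(-g/\lambda_n)\le-\|g\|^2/\lambda_n$. $\Box$

\subsection{Global convergence}

The general method of \cite{bkk} combines these directions with the line search of
Li and Fukushima \cite{lf}. The data $x^0\in\R^n$, $c,\bar\eta\in(0,1)$ and
$\nu_k\ge0$ are given and are not random.

\algo{Algorithm 2.1: iteration $k$ of GIN}{
Step 1. Select the samples $\cN_k$, $\cD_k$ and a forcing term
$\eta_k\in[0,\bar\eta]$.\par\smallskip
Step 2. Run CG from zero to obtain $s^k$ satisfying \eqref{inexact}.\par\smallskip
Step 3. Set $x^{k+1}=x^k+t_ks^k$, where $t_k$ is the largest
$t\in\{1,\frac12,\frac14,\ldots\}$ with
\begin{equation}\label{armijo}
f_{\cN_k}(x^k+ts^k)\le f_{\cN_k}(x^k)+ct\,(g^k)^Ts^k+\nu_k .
\end{equation}}

The next result is the usual one for descent methods; compare
\cite[Theorem 2.2]{bkk} and \cite[Theorem 2.1]{bbn}. We need its constants to be
the same for all runs of the algorithm.

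\begin{teo}\label{global}
Assume that A1 holds, that $\nu_k\to0$ R-linearly, and that $\cN_k=\cN$ from a
given index $\bar k$ on. Then there are $B>0$ and $\tau\in(0,1)$, independent of
the samples and the forcing terms, such that $\|e^k\|\le B\tau^k$ for all
$k\ge\bar k$.
\end{teo}

{\em Proof.} By \eqref{taylor} and Lemma \ref{cg},
$$
f_{\cN_k}(x^k+ts^k)-f_{\cN_k}(x^k)\le t\,(1-\kappa t/2)\,(g^k)^Ts^k .
$$
So \eqref{armijo} holds whenever $0<t\le2(1-c)/\kappa$, and therefore
$t_k\ge(1-c)/\kappa$. Using Lemma \ref{cg} in \eqref{armijo}, we obtain
\begin{equation}\label{decrease}
f_{\cN_k}(x^{k+1})\le f_{\cN_k}(x^k)-\omega\|g^k\|^2+\nu_k,
\qquad \omega=\frac{c(1-c)}{\kappa\lambda_n}.
\end{equation}
For $k\ge\bar k$, \eqref{growth} turns this into
$\Delta(x^{k+1})\le\rho\Delta(x^k)+\nu_k$, where $\rho=1-2\lambda_1\omega\in(0,1)$.
The value $\Delta(x^{\bar k})$ is bounded uniformly over all runs, because for
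every $k$
\begin{equation}\label{crude}
\|e^{k+1}\|\le\|e^k\|+\frac{\|g^k\|}{\lambda_1}
\le(1+\kappa)\|e^k\|+\max_i\frac{\|\nabla f_i(x^*)\|}{\lambda_1}.
\end{equation}
Hence we can choose $\tau\in(\sqrt\rho,1)$ and $A>0$ such that
$\nu_k\le(\tau^2-\rho)A\tau^{2k}$ for all $k$, and
$\Delta(x^{\bar k})\le A\tau^{2\bar k}$ in all runs. By induction
$\Delta(x^k)\le A\tau^{2k}$ for $k\ge\bar k$. By \eqref{growth} we may take
$B=\sqrt{2A/\lambda_1}$. $\Box$

\subsection{Local convergence}

From now on $c\in(0,1/2)$, and we set
$$
\theta=1-2c,\qquad K=\sqrt{\kappa/\theta^3}\ge1 .
$$
The reason for \eqref{key} is that a unit step can be rejected only if it fails to
divide the error by $K$. In that case the whole segment from $x^k$ to $x^k+s^k$
already satisfies the required bound. The proof uses no property of $s^k$.

\begin{lem}\label{linesearch}
Under A1 there is $\delta>0$, depending only on $f$ and $c$, such that
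$$
\|e^{k+1}\|\le K\|e^k+s^k\|
$$
whenever $\cN_k=\cN$ and $\|e^k\|\le\delta$.
\end{lem}

{\em Proof.} Drop the index $k$ and put $d=e+s$. Both $g^Te$ and $2\Delta(x)$
equal $e^T\nabla^2f(x^*)e+o(\|e\|^2)$ as $x\to x^*$. Since $\nabla^2f(x^*)$ is
positive definite, we can choose $\delta$ so that
$$
g^Te\le(2+\theta)\Delta(x)\qquad\mbox{for }\|e\|\le\delta .
$$
Moreover, $\Delta(x+d/\theta)\ge0$ and the upper bound in \eqref{taylor} give
$$
g^Td\ge-\theta\Delta(x)-\frac{\lambda_n}{2\theta}\|d\|^2 .
$$
If $t_k=1$ there is nothing to prove. Otherwise \eqref{armijo} fails at $t=1$. As
$s=d-e$, $\nu_k\ge0$ and $1-c\theta-c(2+\theta)=\theta^2$, we get
$$
\frac{\lambda_n}2\|d\|^2\ge\Delta(x+s)>\Delta(x)+c\,g^Td-c\,g^Te
\ge\theta^2\Delta(x)-\frac{c\lambda_n}{2\theta}\|d\|^2 .
$$
Since $\theta+c<1$, it follows that
$\lambda_n\|d\|^2\ge2\theta^3\Delta(x)\ge\theta^3\lambda_1\|e\|^2$, that is,
$\|e\|\le K\|d\|$. The vector $e^{k+1}$ is a convex combination of $e$ and $d$, so
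its norm is at most $K\|d\|$. $\Box$

\medskip
The next assumption is the case $\cD=\cN$ of Assumption A2 in \cite{bkk}.

\medskip\noindent
{\bf Assumption A2.} There is $L>0$ such that
$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le L\|x-x^*\|$ on a ball around $x^*$.

\medskip
We decrease $\delta$, if necessary, so that A2 applies for $\|x-x^*\|\le\delta$.

\begin{teo}\label{local}
Let A1 and A2 hold, and put $w^k=(H_k-\nabla^2f(x^k))\,e^k$. If $\cN_k=\cN$ and
$\|e^k\|\le\delta$, then
\begin{equation}\label{onestep}
\|e^{k+1}\|\le\frac K{\lambda_1}
\Big(\|w^k\|+\lambda_n\eta_k\|e^k\|+2L\|e^k\|^2\Big).
\end{equation}
\end{teo}

{\em Proof.} By \eqref{inexact} and $g^k=\int_0^1\nabla^2f(x^*+ue^k)\,e^k\,du$,
$$
H_k(e^k+s^k)=w^k+r^k+\int_0^1\big(\nabla^2f(x^k)-\nabla^2f(x^*+ue^k)\big)e^k\,du .
$$
Here $\|r^k\|\le\eta_k\lambda_n\|e^k\|$, and both Hessians in the integral are
within $L\|e^k\|$ of $\nabla^2f(x^*)$. Now use $\|H_k^{-1}\|\le1/\lambda_1$ and
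Lemma \ref{linesearch}. $\Box$

\medskip
The adaptive forcing term of \cite{bkk}, modelled on \cite{ew}, is defined for
$k\ge1$ by
\begin{equation}\label{eta}
\eta_k=\min\Big\{\bar\eta,\
\frac{|f_{\cN_k}(x^k)-m_{k-1}(s^{k-1})|}{\|g^{k-1}\|}\Big\},
\end{equation}
where $m_k(s)=f_{\cN_k}(x^k)+(g^k)^Ts+\frac12s^TH_ks$. We read the quotient as
zero if $g^{k-1}=0$. The following bound is, up to the constant, the one in the
proof of \cite[Lemma 3.2]{bkk}.

\begin{lem}\label{forcing}
If A1 holds, $\cN_{k-1}=\cN_k=\cN$ and $\eta_k$ is given by \eqref{eta}, then
$\eta_k\le\kappa^2\|e^{k-1}\|$.
\end{lem}

{\em Proof.} Drop the index $k-1$. By Lemma \ref{cg}, $m(s)=f(x)+\frac12g^Ts$ and
$|g^Ts|\le\lambda_n\|s\|^2$. As $0<t\le1$, \eqref{taylor} gives
$$
|f(x+ts)-m(s)|\le\Big|t-\frac12\Big|\,|g^Ts|+\frac{\lambda_n}2\|s\|^2
\le\lambda_n\|s\|^2\le\frac{\lambda_n}{\lambda_1^2}\|g\|^2 .
$$
Divide by $\|g\|$ and use $\|g\|\le\lambda_n\|e\|$. $\Box$

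\section{Mean square convergence}

All we need to know about sampling is the following textbook estimate.

\begin{lem}\label{variance}
Let $v_1,\ldots,v_N\in\R^n$ have sum zero and norms at most $b$. Let $\cD$ be a
uniform sample of size $D$ from $\cN$, drawn with or without replacement. Then
$$
E\Big(\Big\|\frac1D\sum_{i\in\cD}v_i\Big\|^2\Big)\le\frac{b^2}D .
$$
\end{lem}

{\em Proof.} Expand $\|\sum_{i\in\cD}v_i\|^2$. Each of the $D$ diagonal terms is
at most $b^2$. With replacement, each cross term has mean zero. Without
replacement, its mean is a positive multiple of
$\sum_{i\ne j}v_i^Tv_j=-\sum_i\|v_i\|^2\le0$. $\Box$

\medskip
The randomized method specifies Step 1 of GIN in terms of a constant $C>0$.

\algo{Algorithm 3.1: iteration $k$ of GIN-R}{
Step 1.a. Select $\cN_k$ and $\eta_k\in[0,\bar\eta]$.\par\smallskip
Step 1.b. Put $\gamma_k=C\max\{\eta_k,\|g^k\|\}$.\par\smallskip
Step 1.c. Either take $\cD_k=\cN_k$, or fix a size
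\begin{equation}\label{size}
D_k\ge\lambda_n^2/\gamma_k^2
\end{equation}
and draw a fresh uniform sample $\cD_k$ of that size from $\cN_k$, with or without
replacement. If $\gamma_k=0$, take $\cD_k=\cN_k$.\par\smallskip
Steps 2 and 3. As in Algorithm 2.1.}

In \cite{bkk}, the place of \eqref{size} is taken by the requirement
$$
D_k\ge\frac{2\ln(2n/\alpha_k)\,(\lambda_n^2+\lambda_n\gamma_k/3)}{\gamma_k^2},
\qquad\alpha_k\in(0,1).
$$
This implies \eqref{size}, because $2\ln2>1$. The method of \cite{bkk} is
therefore a special case of Algorithm 3.1.

\begin{teo}\label{main}
Assume that A1 and A2 hold, that $\nu_k\to0$ R-linearly, and that $\cN_k=\cN$ from
a given index $\bar k$ on. Let $\{x^k\}$ be generated by Algorithm 3.1 with any
$c\in(0,1/2)$, $\bar\eta\in(0,1)$ and $C>0$. Put $C_2=K(\kappa+C/\lambda_1)$. Then
there are $V_1,C_1>0$ and $\tau\in(0,1)$ such that, for all sufficiently large $k$:
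\begin{itemize}
\item[a)] if $\eta_k$ is given by \eqref{eta}, then
$$E(\|x^{k+1}-x^*\|^2)\le V_1\tau^{2k}\,E(\|x^k-x^*\|^2);$$
\item[b)] if $\eta_k=\bar\eta$, then
$$E(\|x^{k+1}-x^*\|^2)\le(C_1\tau^k+C_2\bar\eta)^2\,E(\|x^k-x^*\|^2).$$
\end{itemize}
\end{teo}

{\em Proof.} Take $B$ and $\tau$ from Theorem \ref{global}, and let $k>\bar k$ be
so large that $B\tau^k\le\delta$. Then \eqref{onestep} holds in every run. Let
$E_k$ denote expectation conditional on everything that precedes the draw of
$\cD_k$, including $x^k$, $\eta_k$ and $D_k$.

The vectors $v_i=(\nabla^2f_i(x^k)-\nabla^2f(x^k))e^k$ have sum zero and, by A1,
norms at most $\lambda_n\|e^k\|$. Their average over $\cD_k$ is $w^k$. Lemma
\ref{variance} and \eqref{size} give
$$
E_k(\|w^k\|^2)\le\gamma_k^2\|e^k\|^2 .
$$
This also holds if $\cD_k=\cN$, since then $w^k=0$. Apply the triangle inequality
in $L^2$ to \eqref{onestep}, and then use $\gamma_k\le C\eta_k+C\lambda_n\|e^k\|$
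and $\|e^k\|\le B\tau^k$. We obtain
\begin{align*}
\big(E_k(\|e^{k+1}\|^2)\big)^{1/2}
&\le\frac K{\lambda_1}\big(\gamma_k+\lambda_n\eta_k+2L\|e^k\|\big)\|e^k\|\\
&\le(C_1\tau^k+C_2\eta_k)\|e^k\|,
\end{align*}
where $C_1=KB(C\lambda_n+2L)/\lambda_1$. Squaring and taking expectations proves
b). In case a), Lemma \ref{forcing} gives $\eta_k\le\kappa^2B\tau^{k-1}$ in every
run, and the claim follows in the same way with
$V_1=(C_1+C_2\kappa^2B/\tau)^2$. $\Box$

\medskip
Theorem \ref{main} contains \cite[Theorem 3.2]{bkk}, as it yields \eqref{olda} and
\eqref{oldb} for every $V_2\ge0$. The restrictions $c<1/4$ and
$C<(1/\bar\eta-1)\lambda_1/2$, which serve there to secure the unit step, are not
needed. Letting $k\to\infty$, we also get \cite[Corollary 3.1]{bkk} without its
conditions on $\alpha_k$.

\begin{cor}
Under the assumptions of Theorem \ref{main}, $E(\|x^k-x^*\|^2)$ tends to zero
\begin{itemize}
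\item[a)] $q$-linearly, if $\eta_k=\bar\eta<1/C_2$;
\item[b)] $q$-superlinearly, if $\eta_k$ is given by \eqref{eta}.
\end{itemize}
\end{cor}

The threshold $1/C_2$ depends only on $\lambda_1,\lambda_n,c$ and $C$. We have not
tried to optimize it.

We close by noting that the same estimates give the deterministic convergence
rates of \cite{bkk}. For the global rate, drop the assumption that the full sample
is reached. Let $\xi_k^f$ bound $|f_{\cN_k}-f|$ at $x^k$ and $x^{k+1}$, and let
$\xi_k^g$ bound $\big|\|g^k\|^2-\|\nabla f(x^k)\|^2\big|$. For any $c\in(0,1)$,
\eqref{decrease} and \eqref{growth} give
$$
\Delta(x^{k+1})\le\rho\Delta(x^k)+\nu_k+2\xi_k^f+\omega\xi_k^g,\qquad k\ge0 .
$$
If the three error sequences vanish R-linearly, the induction in Theorem
\ref{global} shows that $x^k\to x^*$ R-linearly. This is \cite[Theorem 2.2]{bkk}.

For the local rates, assume A1, A2 and $c<1/2$. Suppose that $x^k\to x^*$, and
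that $\cN_k=\cN$ and $\|H_k-\nabla^2f(x^k)\|\le C\eta_k$ for large $k$. Then
\eqref{onestep} gives
$$
\|e^{k+1}\|\le\big(C_2\eta_k+o(1)\big)\|e^k\| .
$$
The convergence is thus $q$-linear if $\bar\eta<1/C_2$, and $q$-superlinear if
$\eta_k\to0$. By Lemma \ref{forcing}, the latter holds for the choice \eqref{eta}.
These are \cite[Theorems 2.5 and 2.6]{bkk}.

\end{document}
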